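\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OGD}{\texttt{OGD}}
\newcommand{\DA}{\texttt{DA}}
\newcommand{\DAQ}{\texttt{DAQ}}
\newcommand{\RRM}{\texttt{RRM}}
\newcommand{\RMQ}{\texttt{RMQ}}
\newcommand{\BR}{\texttt{BR}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\RReg}{\mathrm{RReg}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Learning with Heterogeneous Update Rules\\
in Proportional Allocation Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \textit{Kelly} mechanism splits a divisible resource among agents in proportion to their bids. For logarithmic valuations, Ben Mazziane, Mboulou Moutoubi, Altman and De Pellegrini proved that repeated play converges to the Nash equilibrium (NE) when all agents run the same algorithm with proportional learning rates. They left mixed populations open, and their simulations suggest that convergence may then fail. We prove that mixed populations do converge, and we determine for which $\alpha$-fair valuations convergence survives each kind of heterogeneity. (i) If each agent chooses among Online Gradient Descent, Dual Averaging and damped best response, with its own vanishing learning rates, the bids converge in all games exactly when $\alpha\ge 1/3$. (ii) If full best responses, constant rates and delayed feedback are also allowed, they converge in all games exactly when $\alpha\ge1/2$. (iii) If best responders face arbitrary no-regret algorithms, the time-average squared distance to the NE vanishes in all games with a positive reservation parameter exactly when $1\le\alpha\le2$. The convergence results allow budgets, convex payments and valuations of different shapes. We also give last-iterate convergence rates for mixed populations.
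\end{abstract}

\begin{IEEEkeywords}
Kelly mechanism, learning in games, heterogeneous dynamics, no-regret learning, $\alpha$-fairness.
\end{IEEEkeywords}

%=====================================================================
\section{Introduction}\label{sec:intro}

The owner of a shared resource, such as radio bandwidth or computing capacity, seldom knows what the resource is worth to its users. It must therefore allocate on the basis of messages that the users choose in their own interest.

The \textit{Kelly} or \textit{proportional allocation} mechanism~\cite{kelly} asks each agent for one bid and returns a share proportional to that bid. Agents who anticipate the effect of their bids play a game, the \textit{Kelly game}. Its Nash equilibrium (NE) has good welfare properties~\cite{johari}, which can be improved by weighting the bids~\cite{basar}.

These properties matter only if the agents reach the equilibrium. In the repeated Kelly game, each agent knows its own utility and revises its bid after observing the aggregate bid of the others. Since the agents are competitors, nothing leads them to use the same learning algorithm or to coordinate their learning rates.

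For linear valuations, \cite{evendar} shows that the average play of arbitrary no-regret algorithms converges to the NE, and \cite{elkind} proves convergence of continuous-time best response and of fictitious play. The closest work is that of Ben Mazziane et al.~\cite{source}. They give a sufficient condition for Rosen's diagonal strict concavity~\cite{rosen} and verify it for logarithmic valuations. They deduce convergence when all agents run Online Gradient Descent (\OGD), or all run a form of Dual Averaging (\DA), with learning rates that are constant multiples of one sequence~\cite[Thms.~3 and~4]{source}. They also prove convergence when all agents play best responses (\BR) and the minimum bid is large enough~\cite[Thm.~5]{source}. They report oscillations when two rules coexist, and ask for a theory of heterogeneous update rules. More recently, Ghosh~\cite[Thm.~5.3]{ghosh} proved that continuous-time best response converges for all concave valuations and all agent-specific speeds. There too the rule is common and the ratios of the speeds are fixed. He points out that varying ratios let agents take turns, which can prevent convergence.

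Outside the Kelly game, heterogeneous learning has been analyzed for adaptive processes in supermodular games~\cite{milgrom}, for optimistic methods in variationally stable games~\cite{hsieh}, and near stable equilibria for gradient play with unequal rates~\cite{chasnov}.

\subsection{Contributions}

We answer the question of~\cite{source} as follows.
\begin{enumerate}
\item We prove last-iterate convergence for every mixture of the algorithms of~\cite{source}, with no relation between the learning rates of different agents.
\item We give last-iterate convergence rates for such mixtures.
\item We prove time-average convergence when best responders are mixed with arbitrary no-regret algorithms.
\item We show that, among $\alpha$-fair valuations, the three ranges of Table~\ref{tab:summary} cannot be enlarged. All three contain the logarithmic case $\alpha=1$.
\end{enumerate}

\begin{table}[ht]
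\centering
\caption{Values of $\alpha$ for which every population of a given kind converges in every $\alpha$-fair game with $\delta>0$.}
\label{tab:summary}
\begin{tabular}{|l|l|c|c|}
\hline
Rules available to each agent & Convergence & Exact range & Theorems\\
\hline
Gradient rules and damped \BR, own vanishing rates & last iterate & $\alpha\ge1/3$ & \ref{thm:slow}, \ref{thm:fast}, \ref{thm:sharp}\\
The same, plus full \BR, constant rates and delays & last iterate & $\alpha\ge1/2$ & \ref{thm:fast}, \ref{thm:sharp}\\
Any no-regret algorithm, or \BR & mean square over time & $1\le\alpha\le2$ & \ref{thm:regret}, \ref{thm:sharp}\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Unrelated learning rates.}
The analysis of~\cite{source} absorbs the ratios of the learning rates into Rosen's weights, which requires these ratios to be constant. Theorem~\ref{thm:slow} uses only the direction in which each agent moves. We construct polytopes around the NE that bound the total bid of every coalition. When a coalition reaches its bound, all of its members want to move back, so their speeds are irrelevant.

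\medskip
\noindent\textbf{Best responses, delays and rates.}
For $\alpha\ge1/2$, best responses contract logarithmic distances to the NE. Theorem~\ref{thm:fast} combines this with the shrinking-interval argument of Milgrom and Roberts~\cite{milgrom}; Yates~\cite{yates} uses a similar scaling argument in power control. Theorem~\ref{thm:rates} makes it quantitative. For the horizon-tuned rates of~\cite[Thm.~4]{source}, it bounds the last iterate by $O(e^{-\kappa\sqrt T})$ for some $\kappa>0$, whereas that theorem bounds an averaged gap by $O(1/\sqrt T)$.

\medskip
\noindent\textbf{Arbitrary no-regret algorithms.}
A best responder can have linear regret, so the method of~\cite{evendar}, which adds up the agents' regrets, does not apply directly. We introduce a weaker notion, \textit{rearranged regret}, which is small for both kinds of agents. Theorem~\ref{thm:regret} shows that it still controls the distance to the NE. The interval $[1,2]$ also appears in~\cite{caballero} and~\cite[Thm.~7.5]{ghosh} for a different question, where all agents best respond and split fixed budgets among several resources.

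\medskip
Our hypotheses on the valuations are checked agent by agent. We do not claim that they cover every game that meets the sufficient condition of~\cite{source}. They cover the logarithmic family, the only one for which that condition is verified there.

\subsection{Paper outline}

Section~\ref{sec:problem} defines the game. Section~\ref{sec:main} describes the algorithms and gives the convergence guarantees. Section~\ref{sec:examples} shows that the ranges are exact and revisits the simulations of~\cite{source}. Section~\ref{sec:conclusion} lists open questions. The proofs of Theorems~\ref{thm:slow} and~\ref{thm:rates} are in the supplementary material, Section~\ref{sec:supp}.

%=====================================================================
\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{source}. One unit of resource is allocated in each round among the agents $\cI=\{1,\dots,n\}$, with $n\ge2$.

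\noindent\textbf{Bidding.} In round $t$, agent $i$ submits a bid $z_i(t)\in\cR_i=[\epsilon_i,c_i]$, where $0<\epsilon_i<c_i$. It pays $p_i(z_i(t))$. We write $\cR=\prod_i\cR_i$.

\noindent\textbf{Allocation.} Let $\delta\ge0$ be the reservation parameter, let $s_i(\bm z)=\delta+\sum_{j\ne i}z_j$, and let $\cS_i=s_i(\cR)$. An agent who bids $z$ against the aggregate $s$ receives the share $z/(z+s)$. Its utility and its gradient are
\begin{equation}
\varphi_i(z,s)=V_i\Big(\frac{z}{z+s}\Big)-p_i(z),\qquad v_i(z,s)=\partial_z\varphi_i(z,s).
\end{equation}

\begin{assumption}\label{ass:main}
Each valuation $V_i$ is twice continuously differentiable on $(0,1)$, with $\dot V_i>0$ and $\ddot V_i\le0$. Each payment $p_i$ is twice continuously differentiable, increasing and convex on $\cR_i$.
\end{assumption}

This assumption is in force throughout. With $x=z/(z+s)$,
\[
\partial_zv_i=\frac{s^2\ddot V_i(x)}{(z+s)^4}-\frac{2s\dot V_i(x)}{(z+s)^3}-\ddot p_i(z)<0 .
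\]
By compactness there are positive constants $\gamma,G,L_i$ such that
\begin{equation}\label{eq:constants}
|v_i|\le G,\qquad -L_i\le\partial_zv_i\le-\gamma\qquad\text{on }\cR_i\times\cS_i .
\end{equation}
In particular, the best response $\br_i(s)=\argmax_{z\in\cR_i}\varphi_i(z,s)$ is unique.

\begin{definition}[Nash equilibrium]
A profile $\bm z^*\in\cR$ is a NE if $z_i^*=\br_i(s_i(\bm z^*))$ for all $i$.
\end{definition}

A NE exists by~\cite[Thm.~1]{rosen}, and we fix one. Each of our convergence theorems implies that it is unique, since \OGD{} started at a NE never moves.

The \textit{fairness index} of agent $i$ is the function
\[
\alpha_i(x)=-x\ddot V_i(x)/\dot V_i(x).
\]
Bounds on $\alpha_i$ are meant for all $x\in(0,1)$. The game is \textit{$\alpha$-fair} if $\dot V_i(x)=a_ix^{-\alpha}$ with $a_i>0$ for all $i$, so that $\alpha_i\equiv\alpha\ge0$.

\medskip
\noindent\textbf{Notation.} Let $s_i(t)=s_i(\bm z(t))$, $s_i^*=s_i(\bm z^*)$ and $m^*=\delta+\sum_jz_j^*$. The numbers $x_i^*=z_i^*/m^*$ and $x_0^*=\delta/m^*$ sum to one. For $(z,s)\in\cR_i\times\cS_i$ we use the relative variables
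\begin{equation}\label{eq:relative}
u=\frac z{z_i^*},\qquad w=\frac s{s_i^*},\qquad \mu=\frac{z+s}{m^*}=x_i^*u+(1-x_i^*)w .
\end{equation}
At a profile $\bm z$ we write them as $u_i$, $w_i$ and $\mu$. Then
\begin{equation}\label{eq:average}
\mu=x_0^*+\sum_{j\in\cI}x_j^*u_j,\qquad (1-x_i^*)\,w_i=x_0^*+\sum_{j\in\cI\setminus\{i\}}x_j^*u_j ,
\end{equation}
so $w_i$ is a convex combination of $1$ and the $u_j$, $j\neq i$.

%=====================================================================
\section{Repeated Kelly Game}\label{sec:main}

\subsection{Motivation: Tenants with different fairness criteria}

In the network slicing model of~\cite{source}, a tenant with bandwidth share $x$ serves its user $k$ at a rate $r_kx$. Proportional fairness among the users gives a logarithmic valuation. A tenant who applies the $\alpha$-fair criterion~\cite{mo} instead values its share at $\sum_k(r_kx)^{1-\alpha}/(1-\alpha)$, which has fairness index $\alpha$. Each tenant chooses its own criterion, just as it chooses its own bidding software.

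\subsection{Single-agent formulation: Regret and rearranged regret}

The \textit{regret} of agent $i$ is $\max_{z\in\cR_i}\sum_{t\le T}[\varphi_i(z,s_i(t))-\varphi_i(z_i(t),s_i(t))]$. We weaken this notion by letting the agent reorder its bids in hindsight.

\begin{definition}[Rearranged regret]
With $\pi$ ranging over the permutations of $\{1,\dots,T\}$,
\[
\RReg_T^{(i)}=\max_{z\in\cR_i}\sum_{t=1}^T\varphi_i(z,s_i(t))-\max_\pi\sum_{t=1}^T\varphi_i\big(z_i(\pi(t)),s_i(t)\big).
\]
\end{definition}

Taking $\pi$ to be the identity shows that the rearranged regret never exceeds the regret.

\subsection{Bidding algorithms}

After round $t$, agent $i$ holds an estimate $\hat s_i(t)$ of the aggregate. Its feedback is \textit{fresh} if $\hat s_i(t)=s_i(t)$. More generally, it is \textit{delayed} if $\hat s_i(t)$ lies in the convex hull of $\{s_i(\tau):\tau_i(t)\le\tau\le t\}$, where $\tau_i(t)\to\infty$. This covers moving averages and unbounded delays.

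The agent computes $g_t=v_i(z_i(t),\hat s_i(t))$ and uses a learning rate $\eta_t^{(i)}\ge0$, written $\eta_t$ when $i$ is clear. All our statements hold path by path, so the rates may depend on the history. Initial states are arbitrary.

Two of the rules use a regularizer $h_i$, which is Lipschitz and $1$-strongly convex on $\cR_i$. They convert a score $y$ into the bid $Q_i(y)=\argmax_{z\in\cR_i}(zy-h_i(z))$. The map $Q_i$ is nondecreasing and $1$-Lipschitz. If $Y$ is a Lipschitz constant of $h_i$, then $Q_i=c_i$ on $[Y,\infty)$ and $Q_i=\epsilon_i$ on $(-\infty,-Y]$. For $h_i(z)=z^2/2$, the map $Q_i$ is the projection $\Pi_i$ onto $\cR_i$.

\medskip
\noindent\textbf{Online Gradient Descent (\OGD)}~\cite{zinkevich}\textbf{.} The update is $z_i(t+1)=\Pi_i(z_i(t)+\eta_tg_t)$.

\medskip
\noindent\textbf{Regularized Robbins--Monro (\RRM)}~\cite{mz}\textbf{.} The bid is $z_i(t)=Q_i(y(t))$, where $y(t+1)=y(t)+\eta_tg_t$. The quadratic case is called \RMQ.

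\medskip
\noindent\textbf{Dual Averaging (\DA).} The bid is $z_i(t)=Q_i(y(t))$, where $y(t+1)=\eta_t\sum_{\tau\le t}g_\tau$. The quadratic case is called \DAQ. With a constant rate, \DA{} is an instance of \RRM, and we count it as such. Otherwise we require
\begin{equation}\label{eq:DA}
\eta_t>0,\qquad\eta_t\to0,\qquad 1/\eta_t-1/\eta_{t-1}\to0 .
\end{equation}
This holds for $\eta_t\propto t^{-\beta}$ with $0<\beta<1$, and it implies $t\eta_t\to\infty$.

\medskip
\noindent\textbf{Best response (\BR).} The update is $z_i(t+1)=(1-\eta_t)z_i(t)+\eta_t\br_i(\hat s_i(t))$, with $\eta_t\in[0,1]$. The choice $\eta_t\equiv1$ is the \textit{full} best response of~\cite{source}. Rates in $\{0,1\}$ model asynchronous revisions.

\begin{lemma}\label{lem:rreg}
Against any sequence of aggregates, $\RReg_T^{(i)}$ is bounded above by a constant for each of the following rules:
\begin{enumerate}
\item best response with a fixed lag $d\ge1$, that is, $z_i(t+d)=\br_i(s_i(t))$;
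\item fictitious play, in which $z_i(t+1)$ maximizes $\sum_{\tau\le t}\varphi_i(\cdot,s_i(\tau))$;
\item \OGD{} with fresh feedback and a constant rate $0<\eta\le1/L_i$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\pi$ be the cyclic shift by $d$, with $d=1$ in the last two cases. As $\varphi_i$ is bounded, it suffices to bound, uniformly in $z$, the sum
\[
\sum_{t\le T-d}\big[\varphi_i(z,s_i(t))-\varphi_i(z_i(t+d),s_i(t))\big].
\]
In the first case every term is nonpositive. In the second case the sum is nonpositive by induction on $T$; this is the be-the-leader lemma~\cite{kalai}. In the third case, write $z_t=z_i(t)$. Concavity, \eqref{eq:constants} and the projection inequality bound the $t$-th term by
\[
g_t(z-z_{t+1})+\frac{L_i}2(z_{t+1}-z_t)^2\le\frac{(z-z_t)^2-(z-z_{t+1})^2}{2\eta},
\]
and the right-hand side telescopes.
\end{IEEEproof}

\subsection{Convergence guarantees}

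We begin with a test for the sign of the gradient. Define
\[
W_i(x)=x(1-x)\dot V_i(x),\qquad \theta_i(x)=x+(1-x)(\alpha_i(x)-1).
\]
With respect to the log-odds $\ln\frac x{1-x}$, the derivative of $V_i$ is $W_i$, and the derivative of $\ln W_i$ is $-\theta_i$. Moreover, $v_i(z,s)=W_i(x)/z-\dot p_i(z)$ for $x=z/(z+s)$.

\begin{lemma}\label{lem:sign}
Let $(z,s)\in\cR_i\times\cS_i$, $x=z/(z+s)$ and $\Gamma=W_i(x)/(uW_i(x_i^*))$.
\begin{enumerate}
\item There are shares $\xi,\xi'$ between $x$ and $x_i^*$ such that
\begin{equation}\label{eq:Gamma}
\Gamma=\Big(\frac\mu u\Big)^{\alpha_i(\xi)}\frac w{\mu^2}=\frac1u\Big(\frac wu\Big)^{\theta_i(\xi')} .
\end{equation}
\item If $u>1$ and $\Gamma<1$, then $v_i(z,s)<0$. If $u<1$ and $\Gamma>1$, then $v_i(z,s)>0$.
\item If $\alpha_i\ge1/2$ for all $i$, there is $\rho<1$ such that
\begin{equation}\label{eq:contraction}
\big|\ln(\br_i(s)/z_i^*)\big|\le\rho\,\big|\ln(s/s_i^*)\big|\qquad\text{for all } i\in\cI,\ s\in\cS_i .
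\end{equation}
For logarithmic valuations one can take $\rho=1/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We have $x/x_i^*=u/\mu$ and $(1-x)/(1-x_i^*)=w/\mu$. The first formula in~\eqref{eq:Gamma} follows from the mean value theorem for $\ln\dot V_i$ as a function of $\ln x$. The second follows from the mean value theorem for $\ln W_i$ as a function of the log-odds, which differ by $\ln(u/w)$ between $x$ and $x_i^*$.

If $u>1$, then $z_i^*<c_i$, so $v_i(z_i^*,s_i^*)\le0$. Hence $\dot p_i(z)\ge\dot p_i(z_i^*)\ge W_i(x_i^*)/z_i^*$, and $v_i(z,s)\le(\Gamma-1)W_i(x_i^*)/z_i^*$. If $u<1$, then $z_i^*>\epsilon_i$ and these inequalities are reversed. This proves the second claim.

For the third claim, note that $\theta_i>-1/2$, so $|\theta_i|/(1+\theta_i)<1$. Let $\rho<1$ bound this ratio for all $i$ on the compact interval of feasible shares. Take $z=\br_i(s)$ and $\theta=\theta_i(\xi')$. If $u>1$, then $z>\epsilon_i$, so $v_i(z,s)\ge0$ and $\Gamma\ge1$. By~\eqref{eq:Gamma}, $0<(1+\theta)\ln u\le\theta\ln w$. If $u<1$, we get $0>(1+\theta)\ln u\ge\theta\ln w$ in the same way. Both cases give~\eqref{eq:contraction}. For logarithmic valuations, $\theta_i(x)=x\in(0,1)$.
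\end{IEEEproof}

Our first theorem concerns agents who take small steps.

\begin{theorem}[Unrelated vanishing rates]\label{thm:slow}
Assume that $1/3\le\alpha_i\le1$ for all $i$. Let each agent run \OGD, \RRM, \DA{} or \BR, with fresh feedback and with rates satisfying $\eta_t^{(i)}\to0$ and $\sum_t\eta_t^{(i)}=\infty$. Then $\bm z(t)\to\bm z^*$.
\end{theorem}

The proof is in Section~\ref{ss:proof_slow}. The ratios $\eta_t^{(i)}/\eta_t^{(j)}$ may oscillate without bound. The rates need not be square summable, so the usual choice $\eta_t\propto t^{-1/2}$, which~\cite[Thm.~3]{source} excludes, is allowed.

To admit large steps and delays, we show that every rule ends up near any interval that contains its best responses.

\begin{lemma}\label{lem:track}
Let agent $i$ run one of the four rules with $\sum_t\eta_t=\infty$. For \OGD{} and \RRM, assume also that $\eta_tL_i\le1$ for all large $t$. Let $b<b'$. If $\br_i(\hat s_i(t))\le b$ for all large $t$, then $z_i(t)\le b'$ for all large $t$. The symmetric statement holds for lower bounds.
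\end{lemma}

\begin{IEEEproof}
We treat upper bounds and consider only large $t$. For \OGD, the map $z\mapsto\Pi_i(z+\eta_tv_i(z,\hat s_i(t)))$ is nondecreasing, is $(1-\gamma\eta_t)$-Lipschitz, and fixes the best response. Hence, for both \OGD{} and \BR,
\begin{equation}\label{eq:damped}
z_i(t+1)=(1-\lambda_t)z_i(t)+\lambda_t\br_i(\hat s_i(t)),\qquad \min(1,\gamma)\,\eta_t\le\lambda_t\le1 .
\end{equation}
Thus $(z_i(t+1)-b)^+\le(1-\lambda_t)(z_i(t)-b)^+$, and this quantity tends to zero.

For the other two rules we may assume $b'<c_i$. The gradient is nonpositive at a best response below $c_i$. By~\eqref{eq:constants}, $v_i(z,\hat s_i(t))\le-\nu$ for all $z\ge b'$, where $\nu=\gamma(b'-b)$. Choose $\bar y$ with $Q_i(\bar y)=b'$.

Under \RRM, a score above $\bar y$ decreases by at least $\nu\eta_t$, so it eventually falls to $\bar y$ or below. It then stays there, because the map $y\mapsto y+\eta_tv_i(Q_i(y),\hat s_i(t))$ is nondecreasing and its value at $\bar y$ is at most $\bar y$.

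Under \DA, let $d_t=(y(t+1)-\bar y)/\eta_t$. By~\eqref{eq:DA}, $d_t-d_{t-1}=g_t+o(1)$. This increment is bounded, and it is negative whenever $d_{t-1}>0$. So $d_t$ is bounded above, which gives $\limsup y(t)\le\bar y$ and $\limsup z_i(t)\le b'$. Applying this with $(b+b')/2$ in place of $b'$ finishes the proof.
\end{IEEEproof}

\begin{theorem}[Full best responses, constant rates and delays]\label{thm:fast}
Assume that $\alpha_i\ge1/2$ for all $i$. Let each agent run \OGD, \RRM, \DA{} or \BR, with possibly delayed feedback and with $\sum_t\eta_t^{(i)}=\infty$. Assume that \OGD{} and \RRM{} agents satisfy $\eta_t^{(i)}L_i\le1$ for all large $t$. Then $\bm z(t)\to\bm z^*$.
\end{theorem}

\begin{IEEEproof}
Let $E=\limsup_t\max_i|\ln u_i(t)|$, which is finite, and let $E'>E$. By~\eqref{eq:average} and $\tau_i(t)\to\infty$, we have $|\ln(\hat s_i(t)/s_i^*)|\le E'$ for all large $t$. By~\eqref{eq:contraction}, the best responses then lie in $[z_i^*e^{-\rho E'},z_i^*e^{\rho E'}]$. Lemma~\ref{lem:track} gives $E\le\rho E'$. Letting $E'\downarrow E$ yields $E=0$.
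\end{IEEEproof}

If the valuations are logarithmic and all agents play full best responses with fresh feedback, then~\eqref{eq:average} and~\eqref{eq:contraction} show that $\max_i|\ln u_i(t)|$ is at least halved in each round. The condition on the minimum bid in~\cite[Thm.~5]{source} is therefore not needed for linear convergence. The next theorem gives rates for mixed populations.

\begin{theorem}[Convergence speed]\label{thm:rates}
In Theorem~\ref{thm:fast}, assume fresh feedback, quadratic regularizers, and rates $\eta_t^{(i)}=\eta^{(i)}t^{-\beta_i}$ with $\eta^{(i)}>0$ and $0\le\beta_i<1$. Let $\eta=\min_i\eta^{(i)}$ and $\beta=\max_i\beta_i$. Let $\cI_D$ be the set of agents who run \DAQ{} with $\beta_i>0$.
\begin{enumerate}
\item If $\cI_D=\emptyset$, then $\|\bm z(t)-\bm z^*\|=O(\exp(-\kappa t^{1-\beta}))$ for some $\kappa>0$.
\item If $\cI_D\ne\emptyset$, then $\|\bm z(t)-\bm z^*\|=O(t^{\beta'-1})$, where $\beta'=\max_{i\in\cI_D}\beta_i$. The distance is not $o(t^{\beta'-1})$ if some $i\in\cI_D$ has $\beta_i=\beta'$ and $\epsilon_i<z_i^*<c_i$.
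\item If $\beta=0$ and the initial scores lie in $[0,c_i]$, then $\|\bm z(t)-\bm z^*\|\le Ce^{-\kappa\eta t}$ for all $t$, where $C,\kappa>0$ depend only on the game.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{ss:proof_rates}. With $\beta_i=1/2$ for all agents, a single \DAQ{} agent with an interior equilibrium bid slows the population from $e^{-\kappa\sqrt t}$ to $t^{-1/2}$. This is consistent with the large residuals reported for that rule in~\cite[Table~I]{source}.

We now drop all assumptions on the algorithms. Let $\Psi(u)=u-1-\ln u$, a nonnegative convex function with $\Psi(1)=0$. For $\sigma>x_i^*$, define
\[
D_i(\sigma)=\sigma-1+\frac{V_i(x_i^*/\sigma)-V_i(x_i^*)}{x_i^*\dot V_i(x_i^*)},
\]
and let $\sigma_i(t)=(z_i^*+s_i(t))/m^*$. We have $D_i(1)=\dot D_i(1)=0$ and
\begin{equation}\label{eq:Dconvex}
\ddot D_i(\sigma)=\frac{\big(2-\alpha_i(x_i^*/\sigma)\big)\dot V_i(x_i^*/\sigma)}{\sigma^3\dot V_i(x_i^*)} .
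\end{equation}
Thus $D_i\ge0$ when $\alpha_i\le2$.

\begin{theorem}[Arbitrary algorithms]\label{thm:regret}
Assume that $1\le\alpha_i\le2$ for all $i$. Every sequence of profiles in $\cR$ satisfies
\begin{equation}\label{eq:main}
\sum_{t=1}^T\sum_{i\in\cI}x_i^*\Big[D_i(\sigma_i(t))+x_0^*\Psi(u_i(t))\Big]\le\sum_{i\in\cI}\frac{\RReg_T^{(i)}}{\dot V_i(x_i^*)} .
\end{equation}
If moreover $\delta>0$, or $\alpha_i<2$ for all $i$, there is a constant $C$ depending only on the game such that
\begin{equation}\label{eq:meansquare}
\sum_{t=1}^T\|\bm z(t)-\bm z^*\|^2\le C\sum_{i\in\cI}\frac{\RReg_T^{(i)}}{\dot V_i(x_i^*)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $i$ and $(z,s)\in\cR_i\times\cS_i$. Let $\omega=W_i(x_i^*)$ and $\sigma=(z_i^*+s)/m^*$, so that $\sigma-1=(1-x_i^*)(w-1)$. We use three relations:
\begin{align*}
V_i\Big(\frac{z}{z+s}\Big)&\le V_i(x_i^*)+\omega\ln\frac uw,\\
V_i\Big(\frac{z_i^*}{z_i^*+s}\Big)&=V_i(x_i^*)-\omega(w-1)+x_i^*\dot V_i(x_i^*)D_i(\sigma),\\
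p_i(z)-p_i(z_i^*)&\ge\dot p_i(z_i^*)(z-z_i^*)\ge\omega(u-1).
\end{align*}
The first holds because $\theta_i\ge0$, which makes $V_i$ concave in the log-odds. The second is the definition of $D_i$. The third follows from the convexity of $p_i$ and the equilibrium condition $v_i(z_i^*,s_i^*)(z-z_i^*)\le0$. Together they give
\begin{equation}\label{eq:separate}
\frac{\varphi_i(z_i^*,s)-\varphi_i(z,s)}{\dot V_i(x_i^*)}\ge x_i^*(1-x_i^*)\big[\Psi(u)-\Psi(w)\big]+x_i^*D_i(\sigma).
\end{equation}
The right-hand side is a function of $z$ plus a function of $s$. Its sum over the pairs $(z_i(\pi(t)),s_i(t))$ therefore does not depend on $\pi$, and
\begin{equation}\label{eq:oneagent}
\frac{\RReg_T^{(i)}}{\dot V_i(x_i^*)}\ge\sum_{t=1}^T\Big(x_i^*(1-x_i^*)\big[\Psi(u_i(t))-\Psi(w_i(t))\big]+x_i^*D_i(\sigma_i(t))\Big).
\end{equation}
At any profile, \eqref{eq:average} and Jensen's inequality give
\[
\sum_{i\in\cI}x_i^*(1-x_i^*)\Psi(w_i)\le\sum_{i\in\cI}x_i^*\sum_{j\in\cI\setminus\{i\}}x_j^*\Psi(u_j)=\sum_{j\in\cI}x_j^*(1-x_j^*-x_0^*)\Psi(u_j).
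\]
Summing~\eqref{eq:oneagent} over $i$ now proves~\eqref{eq:main}.

All terms on the left of~\eqref{eq:main} are nonnegative. If $\delta>0$, then~\eqref{eq:meansquare} follows because $\Psi$ is strongly convex on compact subintervals of $(0,\infty)$. If $\alpha_i<2$ for all $i$, then~\eqref{eq:Dconvex} bounds $D_i(\sigma_i(t))$ below by a positive multiple of $(s_i(t)-s_i^*)^2$. This suffices, since the affine map $\bm z\mapsto(s_i(\bm z))_i$ is injective for $n\ge2$.
\end{IEEEproof}

For $V_i=a_i\ln$, we have $D_i=\Psi$, and the right-hand side of~\eqref{eq:main} is $\sum_ix_i^*\RReg_T^{(i)}/a_i$. The inequality then has no extra factor depending on $n$, the budgets or the minimum bids. Combining~\eqref{eq:meansquare} with Lemma~\ref{lem:rreg} gives the following.

\begin{corollary}\label{cor:mix}
Under the hypotheses of~\eqref{eq:meansquare}, let each agent either follow a rule of Lemma~\ref{lem:rreg} or run any algorithm with regret at most $R(T)$, where $R(T)\ge0$. Then
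\[
\frac1T\sum_{t=1}^T\|\bm z(t)-\bm z^*\|^2=O\Big(\frac{1+R(T)}T\Big).
\]
\end{corollary}

Since the utilities are Lipschitz on $\cR$, every agent's time-average utility converges to its equilibrium value when $R(T)=o(T)$.

%=====================================================================
\section{Counterexamples and Reported Simulations}\label{sec:examples}

\subsection{The three ranges are exact}

\begin{theorem}\label{thm:sharp}
In each of the following cases there is an $\alpha$-fair game with $p_i(z)=z$ and $\delta>0$, and an initial profile, with the stated behavior.
\begin{enumerate}
\item Let $\alpha<1/3$ and $n\ge2$. All agents run \OGD{} with fresh feedback and with positive nonincreasing rates such that $\sum_t\eta_t^{(i)}=\infty$ and $\sum_t(\eta_t^{(i)})^2<\infty$. The bids do not converge.
\item Let $\alpha<1/2$ and let $n$ be large. All agents play full best responses. The play alternates between two distinct profiles.
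\item Let $\alpha\notin[1,2]$ and $n\ge2$. Each agent plays full best responses or runs an algorithm with regret $O(\sqrt T)$ against every sequence. The play alternates between two distinct profiles.
\end{enumerate}
\end{theorem}

The first construction uses turn-taking, the mechanism noted in~\cite{ghosh}. The second is the classical overshooting of simultaneous best responses~\cite{theocharis}, included for completeness. The third uses the standard device of following a script until someone departs from it; see, e.g.,~\cite{monnot}.

\begin{IEEEproof}
In the first and third cases it suffices to treat $n=2$. Indeed, we can add agents whose budgets total less than $\delta$ and subtract that total from $\delta$. If their weights $a_j$ are large, their gradients are positive on $\cR$. Started at their budgets, they stay there under \OGD{} or \BR.

For the first two cases, we pick $\bm z^*$ and choose the $a_i$ so that all gradients vanish there. Then $v_i=\Gamma-1$, and~\eqref{eq:Gamma} gives
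\begin{equation}\label{eq:linear}
v_i=(1+\theta_i^*)(k_i\ln w_i-\ln u_i)+o\big(|\ln u_i|+|\ln w_i|\big),
\end{equation}
where $\theta_i^*=\theta_i(x_i^*)>-1$ and $k_i=\theta_i^*/(1+\theta_i^*)$. As $x_i^*\to1$, we have $k_i\to1/2$. As $x_i^*\to0$, we have $k_i\to1-1/\alpha$, read as $-\infty$ for $\alpha=0$.

\medskip
\noindent\textit{Case 1.} Take $\bm z^*=(\zeta,1)$ and $\delta=\zeta^2$. To first order, $\ln w_1=(\ln u_2)/(1+\zeta^2)$ and $\ln w_2=(\ln u_1)/(1+\zeta)$. Since $1-1/\alpha<-2$, for small $\zeta$ there is $r$ with
\[
0<(1+\zeta)/k_2<r<-k_1/(1+\zeta^2).
\]
Define $\cR$ by $|\ln u_1|\le rh$ and $|\ln u_2|\le h$. For small $h>0$, \eqref{eq:linear} fixes the following signs on the edges of $\cR$:
\[
v_1<0\ \text{ if }z_2=c_2,\qquad v_2<0\ \text{ if }z_1=\epsilon_1,\qquad v_1>0\ \text{ if }z_2=\epsilon_2,\qquad v_2>0\ \text{ if }z_1=c_1 .
\]
For some $\nu>0$, each inequality holds with margin $\nu$ within distance $\nu$ of its edge.

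Start with $z_2=c_2$ and divide time into phases $j=1,2,\dots$, in which agents $1$ and $2$ are alternately \textit{active}. The active agent keeps the rate $\eta$ that it used in the previous phase, or uses $\eta=1$ in the first phase. The phase lasts $N_j=\lceil(c_1+c_2)/(\nu\eta)\rceil$ rounds. The other agent uses a positive constant rate that is at most $2^{-j}$, at most $\nu/(GN_j)$, and at most any of its earlier rates.

By induction, the inactive agent starts the phase at an endpoint and stays within $\nu$ of it. The active agent therefore ends the phase at the endpoint indicated by the signs above. The bids visit $z_1=\epsilon_1$, $z_2=\epsilon_2$, $z_1=c_1$, $z_2=c_2$ in turn, forever. An agent's rates sum to at least $(c_1+c_2)/\nu$ in each of its active phases, so they are not summable. Their sum over any phase is uniformly bounded, and in phase $j$ they are at most $2^{1-j}$, so they are square summable.

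\medskip
\noindent\textit{Case 2.} Take $z_i^*=1$ for all $i$ and $\delta=1$. For large $n$ we have $k_i(n-1)/n<-1$. Let $\cR_i=[e^{-h},e^h]$ with $h>0$ small. By~\eqref{eq:linear}, $v_i<0$ on all of $\cR_i$ when the others bid $e^h$, and $v_i>0$ on all of $\cR_i$ when they bid $e^{-h}$. Best responses alternate between these two profiles.

\medskip
\noindent\textit{Case 3.} It suffices to find a cycle of length two in which each agent either best responds to the previous round or has nonpositive regret over a period. An agent of the second kind follows the cycle while it observes the planned aggregates. After any other observation it switches to \OGD{} with rates proportional to $t^{-1/2}$, restarting the clock. Its regret is at most a constant before the switch and $O(\sqrt T)$ after it~\cite{zinkevich}.

Suppose that $\alpha<1$. Let $V_i(x)=a_ix^{1-\alpha}/(1-\alpha)$, $a_1=10$, $\cR_1=[\epsilon,1]$, $\cR_2=[1,c]$ and $\delta=\epsilon$. Choose $c>1$ with $10c^{\alpha-1}/(1-\alpha)\le1/2$. Next choose $a_2$ so that $v_2(c,s)>0$ for all $s\in[1,2]$. Finally choose $\epsilon\le1/4$ with $2\epsilon a_2<1$, so that $v_2(1,2\epsilon)<0$. Then $\br_2(1+\delta)=c$ and $\br_2(\epsilon+\delta)=1$. Hence agent~$2$ best responds along the cycle $(1,1),(\epsilon,c)$.

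For agent~$1$, the share $x=1/(2+\delta)$ satisfies $x(1-x)\ge2/9$. So $v_1(1,1+\delta)\ge20/9-1>1$, while $v_1(1,c+\delta)>-1$. By concavity, its best fixed bid over a period is $1$. It submits this bid in the first round of the period. In the second round it does better than this bid, because
\[
\varphi_1(1,c+\delta)\le-\tfrac12<-\epsilon\le\varphi_1(\epsilon,c+\delta).
\]

Suppose that $\alpha>2$. Let $a_1=a_2=2^{2-\alpha}$ and $\cR_1=\cR_2=[\frac12,\frac32]$, and first let $\delta=0$. The common utility
\[
\varphi(z,s)=-a_1(1+s/z)^{\alpha-1}/(\alpha-1)-z
\]
is strictly concave in $s$, and $\varphi(\cdot,1)$ is maximized at $1$. For every feasible $z$,
\[
\varphi(z,\tfrac12)+\varphi(z,\tfrac32)<2\varphi(z,1)\le2\varphi(1,1)=\varphi(\tfrac12,\tfrac12)+\varphi(\tfrac32,\tfrac32).
\]
Both agents thus have negative regret along the cycle $(\frac12,\frac12),(\frac32,\frac32)$. By compactness this remains true for small $\delta>0$.
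\end{IEEEproof}

For $\alpha=2$ and $\delta=0$, the last cycle has zero regret. The additional hypothesis for~\eqref{eq:meansquare} therefore cannot be dropped.

\subsection{The heterogeneous simulations of~\cite{source}}

The experiments of~\cite[Sec.~IV-B]{source} mix \BR{} with constant-rate \OGD{} and \DAQ. They use $n=10$, $V_i=100\ln$, $p_i(z)=z$, $\cR_i=[1,400]$ and $\delta=0.1$. With the gradient bound of~\cite[Remark~1]{source}, the stated rate is $399/(101\sqrt{3000})\approx0.072$. This exceeds $1/L_i$, but Theorem~\ref{thm:fast} still applies, for any constant rates in $(0,1]$.

To see this, note that $v_i>-1$ everywhere, and that $v_i(z,s)\ge v_i(20,9.1)>1/2$ for $z\le20$. All best responses therefore exceed $20$. An \OGD{} bid or a \DAQ{} score below $20$ rises by at least half the learning rate, and no such bid or score falls by more than $1$ in a round. Eventually they all stay at or above $19$. From then on, the play coincides with play in the game with $\cR_i=[19,400]$. That game has the same NE, and in it we may take $L_i=100/19^2<1$.

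Every such mixture thus converges to the NE. The oscillations reported in~\cite{source} cannot be the limiting behavior of these rules at the stated rate. We could not identify their cause from the description of the experiments.

%=====================================================================
\section{Conclusion}\label{sec:conclusion}

With logarithmic valuations, the agents of a repeated Kelly game reach the Nash equilibrium without agreeing on an algorithm or on learning rates. Among $\alpha$-fair valuations, this holds exactly for $\alpha\ge1/3$ with small steps, for $\alpha\ge1/2$ with full best responses and delays, and for $1\le\alpha\le2$, in time average, with arbitrary no-regret algorithms and best responders.

Two questions remain. Theorems~\ref{thm:slow} and~\ref{thm:fast} do not cover a population that contains both a fairness index below $1/2$ and a fairness index above $1$. Our proofs also rely on bids being scalar, and they do not treat agents who split one budget among several resources.

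%=====================================================================
\section{Supplementary Material}\label{sec:supp}

\subsection{Proof of Theorem~\ref{thm:slow}}\label{ss:proof_slow}

Lemma~\ref{lem:path} isolates the three properties of the algorithms that we use. We then construct a family of polytopes, and Lemma~\ref{lem:face} determines the signs of the gradients on their faces. Finally, we show that the smallest of these polytopes containing all limit points of the play is $\{\bm z^*\}$.

\begin{lemma}\label{lem:path}
Under the hypotheses of Theorem~\ref{thm:slow}, let $g_t=v_i(z_i(t),s_i(t))$. The following hold for every agent $i$ and every $\nu>0$.
\begin{itemize}
\item[(P1)] $z_i(t+1)-z_i(t)\to0$.
\item[(P2)] For all large $t$, if $g_t\le-\nu$ then $z_i(t+1)\le z_i(t)$, and if $g_t\ge\nu$ then $z_i(t+1)\ge z_i(t)$.
\item[(P3)] If $g_t\le-\nu$ for all large $t$, then $z_i(t)\to\epsilon_i$. If $g_t\ge\nu$ for all large $t$, then $z_i(t)\to c_i$.
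\end{itemize}
\end{lemma}

\begin{IEEEproof}
Under \OGD, \RRM{} and \BR, the bid moves by $O(\eta_t)$ and never against the sign of $g_t$. This gives (P1) and (P2). Under \DA,
\[
y(t+1)-y(t)=\eta_t\big[g_t-(1/\eta_t-1/\eta_{t-1})\,y(t)\big].
\]
Let $t$ be large. If $|y(t)|\ge Y+1$, then by~\eqref{eq:DA} the score $y(t+1)$ has the same sign as $y(t)$ and modulus at least $Y$, so the bid does not move. Otherwise the score moves by $\eta_t(g_t+o(1))$. This again gives (P1) and (P2).

For (P3), suppose that $g_t\le-\nu$ for all large $t$; the other case is symmetric. Since $\sum_t\eta_t=\infty$, an \OGD{} bid reaches $\epsilon_i$ and an \RRM{} score tends to $-\infty$. A \DA{} score also tends to $-\infty$, since $t\eta_t\to\infty$. Under \BR, \eqref{eq:constants} gives $\br_i(s_i(t))\le\max\{\epsilon_i,z_i(t)-\nu/L_i\}$. The bid thus decreases by at least $\eta_t\min\{z_i(t)-\epsilon_i,\nu/L_i\}$, so it tends to $\epsilon_i$.
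\end{IEEEproof}

\medskip
\noindent\textbf{The polytopes.} For $M\ge1$ and $f\in[0,1]$, let $q(f)=1-f+fM$ and
\[
F(f)=\frac{fM^2}{q(f)},\qquad H_-(f)=\frac{f}{M\,q(1-f)},\qquad H_+(f)=\min\big\{F(f),\ q(f)-H_-(1-f)\big\}.
\]
For a coalition $A\subseteq\cI$, let $f_A=\sum_{i\in A}x_i^*$ and $S_A(\bm z)=\sum_{i\in A}x_i^*u_i$. Define
\[
\cK_M=\big\{\bm z\in\cR:\ H_-(f_A)\le S_A(\bm z)\le H_+(f_A)\ \text{ for all }A\subseteq\cI\big\}.
\]
We have $H_\pm(0)=0$, $H_+(1)=M$ and $H_-(1)=1/M$. For $M=1$ we have $H_\pm(f)=f$, so $\cK_1=\{\bm z^*\}$. Since $1\le q\le M$, we also have $H_-(f)\le f/M$ and $H_+(f)\ge fM$. Hence $\cK_M=\cR$ for large $M$.

Now let $M>1$. Differentiation gives
\begin{equation}\label{eq:derivatives}
\dot F(f)=\frac{M^2}{q(f)^2},\qquad \dot H_-(f)=\frac1{q(1-f)^2}.
\end{equation}
So $H_-$ is strictly convex. The function $H_+$ is strictly concave, as the minimum of two strictly concave functions.

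For $0<x<1$, let $\chi_x(\mu)=\mu/(x+(1-x)\mu)$. This function is increasing, and $\chi_x(1)=1$. For $x\le f\le1$, concavity and convexity give
\begin{align}
\frac{H_+(f)-H_+(f-x)}x&\ge\frac{H_+(1)-H_+(1-x)}x\ge\frac{M-F(1-x)}x=\chi_x(M)>1,\label{eq:incplus}\\
\frac{H_-(f)-H_-(f-x)}x&\le\frac{H_-(1)-H_-(1-x)}x=\chi_x(1/M)<1.\label{eq:incminus}
\end{align}
The first inequality in each line is strict if $f<1$.

Let $\bm z\in\cK_M$ and $A\subseteq\cI$. By~\eqref{eq:average}, $\mu-S_A=x_0^*+S_{\cI\setminus A}$, and $x_0^*+f_{\cI\setminus A}=1-f_A$. We use the constraints for $\cI\setminus A$ and, if $x_0^*>0$, also~\eqref{eq:incplus}--\eqref{eq:incminus} with $x=x_0^*$. This gives
\begin{equation}\label{eq:complement}
H_-(1-f_A)\le\mu-S_A(\bm z)\le H_+(1-f_A).
\end{equation}
Taking $A=\emptyset$ shows that $1/M\le\mu\le M$.

We call a nonempty coalition $A$ \textit{tight} at $\bm z$ if one of its two constraints holds with equality.

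\begin{lemma}\label{lem:face}
Assume that $1/3\le\alpha_i\le1$ for all $i$. Let $M>1$, $\bm z\in\cK_M$ and $i\in A\subseteq\cI$. If $f_A=1$, assume also that $A\setminus\{i\}$ is not tight at $\bm z$.
\begin{enumerate}
\item If $S_A(\bm z)=H_+(f_A)$, then $u_i>1$ and $v_i(z_i,s_i(\bm z))<0$.
\item If $S_A(\bm z)=H_-(f_A)$, then $u_i<1$ and $v_i(z_i,s_i(\bm z))>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write $f=f_A$, $x=x_i^*$, $u=u_i$ and $w=w_i$. Since $\mu=xu+(1-x)w$, the difference $u-\chi_x(\mu)$ has the sign of $u\mu-w$.

\medskip
\noindent\textit{Upper constraint.} Subtracting the constraint for $A\setminus\{i\}$ gives
\begin{equation}\label{eq:marginal}
u\ge\big(H_+(f)-H_+(f-x)\big)/x,
\end{equation}
with strict inequality if $f=1$. By~\eqref{eq:incplus}, $u>\chi_x(M)$ in all cases. Since $\mu\le M$, it follows that $u>1$ and $u\mu>w$.

We next show that $u\mu^2\ge1$. By~\eqref{eq:complement}, $\mu\ge H_+(f)+H_-(1-f)$. If $H_+(f)=q(f)-H_-(1-f)$, then $\mu\ge q(f)\ge1$ and the claim follows. Otherwise $H_+(f)=F(f)$. Then~\eqref{eq:marginal}, the bound $H_+\le F$ and the concavity of $F$ give $u\ge\dot F(f)=M^2/q(f)^2$. Moreover,
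\[
\mu\ge F(f)+H_-(1-f)=\frac{fM^3+1-f}{M\,q(f)}\ge\frac{q(f)}M,
\]
because $fM^3+1-f\ge q(f)^3\ge q(f)^2$ by Jensen's inequality. Again $u\mu^2\ge1$.

Now use the first formula in~\eqref{eq:Gamma}. If $u\le\mu$, then $\alpha_i\le1$ gives $\Gamma\le w/(u\mu)<1$. If $u>\mu$, then $w<\mu$, and $\alpha_i\ge1/3$ gives
\[
\Gamma<\Big(\frac\mu u\Big)^{1/3}\frac1\mu=(u\mu^2)^{-1/3}\le1 .
\]
In both cases Lemma~\ref{lem:sign} yields $v_i<0$.

\medskip
\noindent\textit{Lower constraint.} Here $u\le(H_-(f)-H_-(f-x))/x$, with strict inequality if $f=1$. By~\eqref{eq:incminus}, $u<\chi_x(1/M)$. Since $\mu\ge1/M$, it follows that $u<1$ and $u\mu<w$.

Convexity and~\eqref{eq:derivatives} give $u\le q(1-f)^{-2}$. By~\eqref{eq:complement} and the definition of $H_+$,
\[
\mu\le H_-(f)+H_+(1-f)\le q(1-f).
\]
Hence $u\mu^2\le1$. If $u\ge\mu$, then $\alpha_i\le1$ gives $\Gamma\ge w/(u\mu)>1$. If $u<\mu$, then $w>\mu$, and $\alpha_i\ge1/3$ gives $\Gamma>(u\mu^2)^{-1/3}\ge1$. In both cases Lemma~\ref{lem:sign} yields $v_i>0$.
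\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slow}]
Let $\Omega$ be the set of limit points of $(\bm z(t))_t$. It is nonempty and compact. The set of $M\ge1$ with $\Omega\subseteq\cK_M$ is nonempty, and it is closed because $H_\pm$ depend continuously on $M$. Let $M$ be its minimum. If $M=1$, then $\Omega=\{\bm z^*\}$ and we are done.

Suppose that $M>1$. We show that no coalition is tight at any point of $\Omega$. By compactness, this implies $\Omega\subseteq\cK_{M'}$ for some $M'<M$, a contradiction.

Consider first a nonempty $A$ with $f_A<1$. Suppose that its upper constraint is tight somewhere on $\Omega$, so that $\limsup_tS_A(\bm z(t))=H_+(f_A)$. By Lemma~\ref{lem:face}, all $i\in A$ have $u_i>1$ and $v_i<0$ at every such point. There is therefore $\nu>0$ such that, for all large $t$,
\begin{equation}\label{eq:slab}
S_A(\bm z(t))\ge H_+(f_A)-\nu\quad\Longrightarrow\quad u_i(t)\ge1+\nu\ \text{ and }\ v_i(z_i(t),s_i(t))\le-\nu\ \text{ for all }i\in A .
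\end{equation}
Indeed, violations of~\eqref{eq:slab} with $\nu\to0$ and $t\to\infty$ would accumulate at a point of $\Omega$ that contradicts the lemma.

The premise of~\eqref{eq:slab} fails infinitely often. Otherwise (P3) would give $z_i(t)\to\epsilon_i\le z_i^*$ for $i\in A$, contrary to $u_i(t)\ge1+\nu$. By (P2), $S_A$ does not increase in any late round in which the premise holds. By (P1), it can pass the level $H_+(f_A)-\nu$ from below only by $o(1)$. Hence $\limsup_tS_A(\bm z(t))\le H_+(f_A)-\nu$, a contradiction. The lower constraint is excluded by the symmetric argument, using the second part of Lemma~\ref{lem:face}.

The case $f_A=1$ occurs only for $A=\cI$ and $\delta=0$. We have just shown that no coalition $\cI\setminus\{i\}$ is tight on $\Omega$. Lemma~\ref{lem:face} therefore applies to $A=\cI$ at every point of $\Omega$, and the same argument excludes this coalition too.
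\end{IEEEproof}

\begin{remark}
The proof uses only (P1)--(P3), so it also covers full best responses made by one agent per round, in any order in which every agent moves infinitely often. Cut the $t$-th move into $t$ equal steps. The refined sequence satisfies (P1) and (P2). It satisfies (P3) because a best response with a nonzero gradient is an endpoint of $\cR_i$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rates}}\label{ss:proof_rates}

\noindent\textbf{A local recursion.} Fix $\rho'\in(\rho,1)$ and let $e(t)=\max_i|u_i(t)-1|$. By~\eqref{eq:average}, $|w_i(t)-1|\le e(t)$. Using~\eqref{eq:contraction}, choose $e_0>0$, depending only on the game, such that $e(t)\le e_0$ has two consequences for every $i$. First, $|\br_i(s_i(t))/z_i^*-1|\le\rho'e(t)$. Second, $z_i(t)$ is not an endpoint of $\cR_i$ unless it equals $z_i^*$.

Suppose that $e(t)\le e_0$ and that $\eta_t^{(i)}L_i\le1$ for all agents who do not run \BR. By Theorem~\ref{thm:fast}, this holds for all large $t$. With $\kappa_0=(1-\rho')\min(1,\gamma)$ and $C_0=\max_ic_i/\epsilon_i$, we claim that
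\begin{equation}\label{eq:recursion}
|u_i(t+1)-1|\le\big(1-\kappa_0\eta_t^{(i)}\big)e(t)+\frac{C_0}t\,\mathbf 1(i\in\cI_D).
\end{equation}
For \OGD{} and \BR, this follows from~\eqref{eq:damped}. For the other rules, $y(t+1)=r_ty(t)+\eta_tg_t$. Here $r_t=1$ for \RMQ, and $r_t=\eta_t/\eta_{t-1}\in[1-1/t,1]$ for $i\in\cI_D$.

If $y(t)\ne z_i(t)$, then $z_i(t)=z_i^*$ is an endpoint and $y(t)$ lies beyond it. So, whether or not $y(t)=z_i(t)$, the new bid lies between $z_i^*$ and $\Pi_i(r_tz_i(t)+\eta_tg_t)$. The latter point is within $(1-r_t)c_i$ of the \OGD{} update from $z_i(t)$. This proves~\eqref{eq:recursion}.

\medskip
\noindent\textbf{First claim.} For large $t$, \eqref{eq:recursion} gives $e(t+1)\le(1-\kappa_0\eta t^{-\beta})e(t)$. Multiplying these inequalities proves the claim.

\medskip
\noindent\textbf{Second claim.} Take $t_0$ so large that~\eqref{eq:recursion} holds and $\kappa_0\eta t^{-\beta}/2\ge1/t$ for all $t\ge t_0$. Take $K\ge2C_0/(\kappa_0\eta)$ with $e(t_0)\le Kt_0^{\beta'-1}$. For $i\in\cI_D$ we have $\beta_i\le\beta'$, so $C_0/t\le\frac12\kappa_0\eta_t^{(i)}Kt^{\beta'-1}$. If $e(t)\le Kt^{\beta'-1}$, it follows that
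\[
e(t+1)\le\big(1-\tfrac12\kappa_0\eta t^{-\beta}\big)Kt^{\beta'-1}\le(1-1/t)Kt^{\beta'-1}\le K(t+1)^{\beta'-1}.
\]
The upper bound follows by induction.

For the lower bound, let $i\in\cI_D$ have $\beta_i=\beta'$ and an interior equilibrium bid. Its score eventually equals its bid and tends to $z_i^*>0$. Hence $\sum_{\tau\le t}g_\tau\sim z_i^*t^{\beta'}/\eta^{(i)}$. On the other hand, $v_i$ is Lipschitz and $v_i(z_i^*,s_i^*)=0$, so $|g_\tau|=O(e(\tau))$. If $e(t)$ were $o(t^{\beta'-1})$, the sum would be $o(t^{\beta'})$, a contradiction.

\medskip
\noindent\textbf{Third claim.} Once $e(t)\le e_0$, \eqref{eq:recursion} multiplies $e$ by at most $1-\kappa_0\eta$ in every later round. Since $e$ is bounded on $\cR$, it suffices to show that $e(t)\le e_0$ after $O(1/\eta)$ rounds. In this paragraph, implied constants depend only on the game.

Let $E_k=(\rho')^k\max_i\ln(c_i/\epsilon_i)$. Suppose that $\max_i|\ln u_i(t)|\le E_k$ for all $t\ge t_k$; this holds for $k=0$ with $t_0=1$. We follow the proof of Lemma~\ref{lem:track} with $b=z_i^*e^{\rho E_k}$ and $b'=z_i^*e^{E_{k+1}}$, and symmetrically for the lower bounds. By~\eqref{eq:damped}, an \OGD{} or \BR{} agent needs $O(1/\eta)$ further rounds to meet the new bounds. An \RMQ{} score has modulus at most $c_i+\eta^{(i)}Gt_k$ at time $t_k$. While its bid violates a new bound, the score moves toward that bound by at least $\nu\eta^{(i)}$ per round, so it needs $O(t_k+1/\eta)$ rounds. Once met, the new bounds remain valid.

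Thus we can take $t_{k+1}=O(t_k+1/\eta)$ for each fixed $k$. The number of stages needed to ensure $e(t)\le e_0$ depends only on the game. Finally, $\eta\le\max_i\max(1,1/L_i)$, so $t_0=O(1/\eta)$. The total time is therefore $O(1/\eta)$. \hfill$\blacksquare$

\end{document}
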